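# How Many Topologically Simple Parts? The Unimodal Category in the Plane and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological regularisation asks a non-negative factorisation to use parts whose superlevel sets are connected or contractible. We study how many such parts are needed. For one observation and contractible parts, this number is the unimodal category of Baryshnikov and Ghrist, whose computation in the plane has remained open. We determine it exactly for generic planar Morse functions by a system of linear inequalities on the contour tree. For each fixed number of parts, this gives a polynomial-time test. In the plane and in all higher dimensions, we show that the number of connected parts is generically an explicit invariant of the merge tree. Requiring contractibility costs at most a factor 2 in the plane and m+1 on manifolds of dimension m≥3, and both constants are sharp. This yields a polynomial-time O(m)-approximation of the unimodal category. No algorithm, whatever its running time, achieves a factor o(m). For voxel data, we also characterise the factorisations of several observations into connected parts.

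## 1. Introduction

Non-negative matrix factorisation (NMF) explains observations as sums of parts. In Top-NMF, de Jong van Lier, Kaji and Kim [1] regard the parts as functions on a domain and penalise the persistent homology of their superlevel sets. On an image, their score $\mathrm{TP}^{(0)}$ vanishes when these sets are connected. The score $\mathrm{TP}^{(0)}+\mathrm{TP}^{(1)}$ vanishes when they also have no holes. The experiments in [1] explore how these penalties compete with reconstruction.

This raises a basic question: at what rank does the competition end? We ask for the least number of parts for which the reconstruction error and the penalty can both vanish, when the domain may be subdivided. The question is difficult even for one observation. With contractible parts, it is the problem of computing the *unimodal category*, introduced by Baryshnikov and Ghrist in 2011 [2].

Our approach records only the largest and smallest value of each part on each contour of the observation. These envelopes satisfy linear inequalities. The inequalities ignore planarity, which constrains how the ridges and valleys of different parts can cross. Our main theorem shows that they are nevertheless sufficient for generic planar Morse functions. The proof removes one part at a time and recomputes the contour tree of the remainder, so only two trees ever need to be drawn together.

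Upper envelopes alone govern connected parts. They lead to an exact formula in the plane and in higher dimensions, and to an approximation of the unimodal category whose dependence on the dimension has optimal order.

**Organisation.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the planar theorem. Section 5 gives the merge-tree formula and the limits of computation, and Section 6 treats several observations. The longer proofs are in Appendix A.

## 2. Related Work

**Unimodal category.** The unimodal category has been computed on the line [2], on the circle [3] and on trees [4]. For planar Morse functions, it is known to depend only on the labelled contour tree [2]. Huntsman [5] identifies the lack of a planar algorithm as an obstacle to topological density estimation.

The closest result is due to Hickok, Villatoro and Wang [6], as presented in [3]. They treat non-resonant planar functions whose Morse–Smale graph is a tree, using a covering condition on path values. The invariant $\kappa$ of Section 5 is essentially theirs. Our planar theorem allows arbitrarily nested craters, for which that condition no longer suffices.

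**Hardness.** Assif and Baryshnikov [7] prove that the problem on graphs is NP-hard for every fixed number $r\ge2$ of parts. They also obtain hardness on the square, from functions with many repeated values, and observe that unimodality is undecidable on general complexes. Theorem 5.3 strengthens the last statement to an approximation gap that grows linearly with the dimension.

**Topological tools.** We use the classification of Morse functions on the sphere by their contour trees [8]. Colouring a barycentric subdivision by dimension and joining the pieces of each colour is the classical way to bound Lusternik–Schnirelmann category [9]. Here it must be done at all thresholds at once. Taking powers of a space to increase its category goes back to Ganea and Hilton [10].

## 3. Simple Parts and Problem Setup

Let $M$ be a compact connected piecewise-linear (PL) manifold of dimension $m$, possibly with boundary, and let $K$ be a combinatorial triangulation of $M$. An observation is a non-zero function $f:M\to[0,\infty)$ that is linear on each simplex. A vertex is *positive* if $f$ is positive there.

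The sets $\{f\ge\tau\}$ and $\{f<\tau\}$ deformation retract onto the subcomplexes spanned by their vertices. Superlevel sets therefore have the persistent homology of the upper-star filtration used in [1].

A continuous function $u\ge0$ is *connected* if every non-empty set $\{u\ge\tau\}$ with $\tau>0$ is connected. It is *unimodal* if every such set is contractible. Define

$$
\begin{aligned}
\operatorname{ccat}(f)&:=\min\{r: f\text{ is a sum of }r\text{ connected functions}\},\\
\operatorname{ucat}(f)&:=\min\{r: f\text{ is a sum of }r\text{ unimodal functions}\}.
\end{aligned}
$$

Our lower bounds hold for continuous parts, and our constructions give PL parts. On a contractible domain, they thus give exact factorisations with zero penalty on a subdivision of $K$ [1, Proposition 4.1].

A statement holds for *generic* $f$ if it holds whenever the vector of positive vertex values avoids finitely many hyperplanes. These may depend only on $K$ and on the set of zero vertices.

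## 4. The Unimodal Category in the Plane

### 4.1. Contour trees and envelopes

We call an observation on $S^2$ *Morse* if:

- it has a zero and is non-constant on every edge;
- the higher neighbours of each vertex form at most two arcs in its link;
- its positive critical values are distinct.

This covers the planar setting of [2]. Suppose a compactly supported function on $\mathbb R^2$ is Morse on $\{f>0\}$, with finitely many critical points there. Each component of $\{f>0\}$ is then a punctured sphere, and we fill the punctures with zeros. Each part lives in a single component, so the categories add over components.

The *contour tree* $T$ is obtained by collapsing each component of each level set to a point. Its nodes are leaves at the extrema and trivalent nodes at the saddles. Every trivalent node has both a higher and a lower neighbour. Write $F(t)$ for the value at the node $t$, and fix a zero leaf $\rho$ as root.

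An *envelope system of size $r$* for $F$ consists of functions $0\le a_j\le b_j$ on the nodes, for $1\le j\le r$, with two properties.

**(E1)** Each $a_j$ is non-decreasing away from $\rho$. Each $b_j$ is non-increasing away from some node $p_j$.

**(E2)** At every node and for every $j$,

$$
b_j+\sum_{i\ne j}a_i\ \le\ F\ \le\ a_j+\sum_{i\ne j}b_i .
$$

Condition (E2) says that every facet of the box $\prod_j[a_j,b_j]$ contains a vector with sum $F$. Let $\nu(F)$ be the least size of an envelope system.

For $\eta>0$ smaller than every positive value of $F$, let $F^\eta$ equal $F-\eta$ at the positive nodes and zero at the others.

### 4.2. Exact characterisation

**Theorem 4.1.** *Every Morse observation on $S^2$ satisfies*

$$
\nu(F)\le\operatorname{ucat}(f)\le\nu(F^\eta)
$$

*for every such $\eta$. For a generic Morse observation,*

$$
\operatorname{ucat}(f)=\nu(F).
$$

Once $p_1,\dots,p_r$ are chosen, (E1) and (E2) are linear. If $T$ has $N$ nodes, then $N^r$ linear programs of size $O(rN)$ decide whether a generic $f$ has $\operatorname{ucat}(f)\le r$. Treating $\eta$ as a further variable tests whether the two bounds agree on any given input.

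For two parts, the system has a closed form that resembles the one-dimensional sweep of [2, 3]. Call a node $p\ne\rho$ *ascending* if $F$ increases along the path from $\rho$ to $p$. Let $\Lambda_p(t)$ be the total rise of $F$ over the rising edges of the path from $\rho$ to $t$ that do not lie on the path from $\rho$ to $p$. These edges have positive endpoints, so $\Lambda_p$ is the same for $F$ and $F^\eta$.

**Proposition 4.2.** *Let $G$ be $F$ or $F^\eta$. Then $G$ has an envelope system of size two if and only if $\Lambda_p+\Lambda_q\le G$ for some ascending nodes $p,q$.*

*Proof.* For $r=2$, condition (E2) reads $a_1+b_2=a_2+b_1=G$. Put $p=p_2$. If $p=\rho$, then $b_2=0$ and any other node serves, so assume $p\ne\rho$.

Both $a_1$ and $b_2$ are non-decreasing from $\rho$ to $p$, so $p$ is ascending. On every other edge, directed away from $\rho$, the increment of $a_1$ is non-negative and at least that of $G$. Hence $a_1\ge\Lambda_p$. Similarly $a_2\ge\Lambda_q$, and $a_1+a_2\le G$.

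Conversely, take $a_1=\Lambda_p$, $a_2=\Lambda_q$, $b_1=G-\Lambda_q$ and $b_2=G-\Lambda_p$. ∎

**Example 4.3.** Consider a crater with one summit $p$ on its rim and one pit. It contains a central peak of height $H$, joined to the rim by a pass of height $h$ that is lower than the whole rim. The function $\Lambda_p$ equals $H-h$ at the central peak and vanishes elsewhere, and no other ascending node gives a smaller function. Thus $\operatorname{ucat}(f)=2$ if $H<2h$. If $H>2h$, at least three parts are needed, although $f$ has only two maxima.

## 5. Merge-Tree Bounds in Every Dimension

### 5.1. A covering number

Let $c(p,x)$ be the largest $\tau$ for which $p$ and $x$ lie in one component of $\{f\ge\tau\}$. Define $\kappa(f)$ as the least number $r$ of vertices $p_1,\dots,p_r$, with repetition allowed, such that

$$
\sum_{j=1}^r c(p_j,x)\ge f(x)\qquad\text{for every vertex }x. \tag{1}
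$$

We call the $p_j$ *sources*. Moving a source uphill does not decrease $c(p_j,\cdot)$.

**Proposition 5.1.** *Every observation satisfies $\kappa(f)\le\operatorname{ccat}(f)$. If $K$ has $d$ vertices, then $\kappa(f)$ can be computed in $O(d^3)$ arithmetic operations.*

*Proof.* Let $f=\sum_j u_j$ with each $u_j$ connected, and let $p_j$ maximise $u_j$. The connected set $\{u_j\ge u_j(x)\}$ contains $p_j$ and $x$ and lies in $\{f\ge u_j(x)\}$. Hence $u_j(x)\le c(p_j,x)$. Summing, and moving each $p_j$ uphill to a vertex, gives (1).

For the computation, run Kruskal's algorithm in decreasing order, weighting each edge by its lower endpoint value. When classes $A$ and $B$ merge at weight $h$, we have $c=h$ on $A\times B$. Let $D(A,k)$ be the minimum of $\max_{x\in A}\bigl(f(x)-\sum_jc(p_j,x)\bigr)$ over $k$ sources in $A$. Then $D(\{x\},k)=(1-k)f(x)$ and

$$
D(A\cup B,k)=\min_{i+j=k}\max\{D(A,i)-jh,\ D(B,j)-ih\}.
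$$

The number $\kappa(f)$ is the least $k\le d$ for which the final value is non-positive. ∎

### 5.2. Connected and contractible parts

**Theorem 5.2.**

1. *If $f$ is a Morse observation on $S^2$, then $\operatorname{ucat}(f)\le2\kappa(f)$. If it is also generic, then $\operatorname{ccat}(f)=\kappa(f)$.*
2. *If $m\ge3$ and $f$ is generic, then*
$$
\operatorname{ccat}(f)=\kappa(f)\le\operatorname{ucat}(f)\le(m+1)\kappa(f).
$$
3. *If $m\ge3$, then every observation satisfies $\operatorname{ucat}(f)\le2(m+1)\kappa(f)$.*

*The constants in the first two statements are sharp.*

A strictly positive observation has $\kappa(f)\le\lceil\max f/\min f\rceil$. For $m\ge3$, its contrast therefore bounds the number of unimodal parts, however many peaks and holes it has.

### 5.3. Limits of computation

Proposition 5.1 and Theorem 5.2 give a polynomial-time $2(m+1)$-approximation of the unimodal category for $m\ge3$. The order of this factor is optimal.

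**Theorem 5.3.** *Let $m\ge11$ and $k=\lfloor(m-1)/10\rfloor$. No algorithm takes an arbitrary rational PL observation $f$ on $[0,1]^m$ and returns an integer between $\operatorname{ucat}(f)$ and $k\operatorname{ucat}(f)$.*

## 6. Several Observations

Theorem 5.2 can be applied to each basis row of a factorisation. For $m\ge3$, any factorisation with $r$ connected PL rows refines to one with at most $2(m+1)r$ unimodal rows.

On voxel grids, upper envelopes also describe the connectivity prior for an arbitrary coefficient matrix. Let $\Omega\subset\mathbb Z^m$ be a box with nearest-neighbour adjacency. A row is connected, meaning that $\mathrm{TP}^{(0)}$ vanishes, when its superlevel sets induce connected subgraphs. Let $X^{[s]}$ be obtained from $X\in\mathbb R_{\ge0}^{n\times\Omega}$ by replacing each voxel with a constant block of side $s$.

**Theorem 6.1.** *Let $m\ge3$ and $W\in\mathbb R_{\ge0}^{n\times r}$. The following are equivalent.*

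1. *For some $s$, we have $X^{[s]}=WV$, where $V\ge0$ has connected rows.*
2. *Such a factorisation exists for every $s\ge\max\{r,3\}$.*
3. *There are connected functions $b_1,\dots,b_r$ on $\Omega$ such that, for each voxel $x$ and each $j$, some $y^j(x)\in\prod_i[0,b_i(x)]$ satisfies $Wy^j(x)=X(x)$ and $y^j_j(x)=b_j(x)$.*

*Proof.* Clearly the second statement implies the first. Given the first, let $b_j(x)$ be the maximum of row $j$ on the block of $x$, and let $y^j(x)$ be a column of $V$ attaining it. The superlevel sets of $b_j$ are projections of connected sets. This proves the third statement.

Assume the third statement. Give the position $z\in\{1,\dots,s\}^m$ of each block the colour $\min\{z_2,r\}$ if $z_3=2$, and $\min\{z_1,r\}$ otherwise. Within a block, each colour class is connected and any two classes touch. Classes of the same colour in adjacent blocks also touch.

Place the column $y^j(x)$ on class $j$ of the block of $x$. Row $i$ is then constant on each class and attains its block maximum $b_i(x)$ on class $i$. Since $b_i$ is connected, so is row $i$. ∎

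For one observation and $W=(1,\dots,1)$, the third condition reduces to $\max_j b_j\le f\le\sum_jb_j$. The least rank after upsampling is therefore exactly $\kappa(f)$, computed on the grid graph, with no genericity assumption.

## 7. Conclusion

Envelopes determine the number of unimodal parts of a generic planar Morse function. In higher dimensions they determine the number of connected parts, and approximate the number of unimodal parts as well as any algorithm can, up to an absolute constant.

Some questions remain. The bounds of Theorem 4.1 may differ at non-generic critical values, and we do not know the complexity of $\nu$ when $r$ is unbounded. Theorem 6.1 does not cover several planar observations. Our parts may also need very fine subdivisions. A topological penalty alone can thus admit economical representations with intricate shapes, which suggests combining it with a geometric penalty at high resolution.

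## Appendix A. Proofs

### A.1. Envelopes from functions on the sphere

**Lemma A.1.** *Let $f$ be Morse. Suppose that continuous functions $0\le A_j\le B_j$ on $S^2$, for $1\le j\le r$, satisfy (E2) pointwise with $f$ in place of $F$. Suppose also that $\{B_j\ge\tau\}$ and $\{A_j<\tau\}$ are connected or empty for all $\tau>0$. Then $F$ has an envelope system of size $r$.*

*Proof.* On the contour of a node $t$, put $a_j(t)=\min A_j$ and $b_j(t)=\max B_j$. Evaluating the two pointwise inequalities at a maximiser of $B_j$ and a minimiser of $A_j$, respectively, gives (E2).

If $t$ lies between nodes $s$ and $s'$, every connected set meeting the contours of $s$ and $s'$ meets that of $t$. Hence

$$
b_j(t)\ge\min\{b_j(s),b_j(s')\},\qquad a_j(t)\le\max\{a_j(s),a_j(s')\}.
$$

Since $a_j(\rho)=0$, condition (E1) follows, with $p_j$ a maximiser of $b_j$. ∎

### A.2. A triangulation by two trees

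We need the PL form of the classification in [8].

**Lemma A.2.** *If two Morse observations have contour trees related by a value-preserving isomorphism, then they differ by a PL homeomorphism of $S^2$.*

*Proof.* Orient the spheres, and orient contours as boundaries of superlevel sets. Each saddle contour is a figure eight. Choose orientation-preserving PL homeomorphisms between corresponding figure eights, matching their loops as the tree isomorphism prescribes.

Cut along these contours. Each piece is a stack of strips of triangles and trapezia. It is therefore PL homeomorphic, preserving values, to a cylinder or a cone with its height function. The chosen maps induce orientation-preserving maps of the boundary circles. These extend over the pieces, preserving values, because any two orientation-preserving PL homeomorphisms of a circle are PL isotopic. ∎

Form $T^*$ from $T$ by inserting a vertex on each edge next to each trivalent endpoint. For an inserted vertex $t$, let $\bar t$ be that endpoint. For a node, put $\bar t=t$. We allow triangulations to have multiple edges.

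**Lemma A.3.** *Let $f$ be Morse and $\varepsilon>0$. Then $f$ is linear on a triangulation of $S^2$ with vertices $t^0,t^1$ for $t\in T^*$, where $t^0=t^1$ exactly at the zeros of $f$, and the following hold.*

1. *For $i=0,1$, the $t^i$ are the vertices of a copy $T^i$ of $T^*$ in the 1-skeleton. The vertices $t^0$ and $t^1$ are equal or adjacent.*
2. *We have $|f(t^i)-F(\bar t)|<\varepsilon$. Along each edge of $T^i$, the function $f$ rises or falls as $F$ does on the corresponding edge of $T$.*
3. *Let $0\le a\le b$ be functions on the nodes that vanish at the zero leaves. Put $u(t^0)=a(\bar t)$ and $u(t^1)=b(\bar t)$, and suppose that $u<f$ at positive vertices. Then, for all but finitely many $\lambda\in(0,1)$, the function $g=f-\lambda u$ is Morse and satisfies $g(t^0)>g(t^1)$ at positive vertices.*

*Proof.* Extend $F$ to $T^*$, strictly monotonically along each edge of $T$, with $|F(t)-F(\bar t)|<\varepsilon/2$.

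Draw $T^*$ in the plane and consider the closed walk around it. Take the product of this walk with $[0,1]$, and glue its boundary circles along the walk to two copies $T^0,T^1$ of $T^*$. A neighbourhood of a planar tree is a disc, so the result is a sphere. It consists of two rectangles over each edge of $T^*$. Collapse the side $t^0t^1$ at each zero leaf, and cut every remaining rectangle along a diagonal.

Let $g$ vanish at the zero leaves and have distinct positive values elsewhere, with $g(t^0)>g(t^1)$. In the link of $t^0$, its tree neighbours $s^0$ alternate with occurrences of the lower vertex $t^1$. A diagonal may insert $s^1$ next to $s^0$, but $s^1$ is higher than $t^0$ only if $s^0$ is. Together with the symmetric argument at $t^1$, this proves:

> (∗) The higher arcs at $t^0$ correspond to its higher neighbours in $T^0$. The lower arcs at $t^1$ correspond to its lower neighbours in $T^1$.

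Choose such a function $h$ with both $h(t^i)$ very close to $F(t)$. By (∗), it has exactly one critical vertex over each node, of the same type as the node, and none over an inserted vertex. We may give each critical vertex the exact value $F(t)$.

Over each edge of $T^*$, the level halfway between the endpoint values forms one circle. These circles cut the sphere into pieces arranged as the vertices of $T^*$. Hence $h$ has contour tree $T$ with values $F$. Lemma A.2 identifies $h$ with $f$, which proves the first two statements.

For the third, the positive vertex values of $f$ are now distinct, so those of $g$ are distinct for all but finitely many $\lambda$. Also $g(t^0)>g(t^1)$, because $a\le b$. By (∗), three arcs could occur only over a trivalent node $t$. There $u$ takes the same value at $t^i$ and at its three neighbours in $T^i$. Thus $g$ orders these vertices as $f$ does, and at most two arcs occur. ∎

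We shall use the following criterion repeatedly.

**Lemma A.4.** *Let $u\ge0$ be linear on this triangulation, with $u(\rho)=0$. Suppose its values on one copy of $T^*$, called the high copy, are at least the corresponding values on the other, called the low copy.*

1. *If $u$ is non-increasing away from a vertex on the high copy, then $u$ is connected.*
2. *If $u$ is non-decreasing away from $\rho$ on the low copy, then $\{u<\tau\}$ is connected for every $\tau>0$.*
3. *If both conditions hold, then $u$ is unimodal.*

*Proof.* From any vertex, step to the high copy and walk to its maximum. This path is non-decreasing, which proves the first statement. Stepping to the low copy and walking to $\rho$ proves the second. For the third, a compact connected subpolyhedron of $S^2$ with non-empty connected complement is contractible. ∎

### A.3. Removing one part at a time

*Proof of Theorem 4.1.* By Alexander duality, a compact contractible subset of $S^2$ has connected complement. Given a unimodal decomposition $f=\sum_ju_j$, Lemma A.1 therefore applies with $A_j=B_j=u_j$. This proves the lower bound.

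For the upper bound, suppose that $F^\eta$ has a system of size $r$. We construct $r$ unimodal PL parts by induction on $r$.

**One part.** Here $a_1=b_1=F^\eta$. Any edge off the path from $\rho$ to $p_1$ would have equal endpoint values. So $T$ is a single edge, and $f$ is unimodal.

**Two parts.** Proposition 4.2 gives ascending nodes $p,q$ with $\Lambda_p+\Lambda_q\le F^\eta$. Apply Lemma A.3. Let $\alpha$ be $\Lambda_p$ computed from the values of $f$ on $T^0$, and let $\beta$ be $\Lambda_q$ computed from the values on $T^1$.

Both vanish at the zero leaves, because the paths to those leaves contain no counted edge. For small $\varepsilon$, we have $\alpha(t)+\beta(t)<f(t^i)$ at every positive vertex. Define

$$
(u_1,u_2)=(\alpha,\ f-\alpha)\ \text{ on }T^0,\qquad
(u_1,u_2)=(f-\beta,\ \beta)\ \text{ on }T^1.
$$

The functions $\alpha$ and $\beta$ are non-decreasing away from $\rho$. The functions $f-\alpha$ and $f-\beta$ are non-increasing away from $p$ and $q$, respectively. Both parts are unimodal by Lemma A.4.

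**At least three parts.** Add $\eta/2$ to every $b_j$ at the positive nodes. Condition (E1) is preserved, because the zero nodes are leaves. Put $G=F^{\eta/3}$. Since

$$
\frac\eta2<\frac{2\eta}3<(r-1)\frac\eta2,
$$

all the inequalities (E2) now hold for $G$, strictly at positive nodes. Extend the envelopes to $T^*$ through $t\mapsto\bar t$, which preserves (E1).

Apply Lemma A.3 with $a=a_r$, $b=b_r$, small $\varepsilon$ and $\lambda$ close to one. The part $\lambda u$ is unimodal by Lemma A.4, and the remainder $g=f-\lambda u$ is Morse.

Let $\hat g$ equal $g-\eta/3$ at positive vertices and zero at the others. Its values at $t^0$ and $t^1$ are as close as we wish to $G-a_r$ and $G-b_r$, evaluated at $\bar t$. From now on, let $i$ and $j$ range over $1,\dots,r-1$. At positive vertices, the strict form of (E2) gives

$$
\sum_i a_i<\hat g(t^1)<\hat g(t^0)<\sum_i b_i, \tag{2}
$$

$$
\hat g(t^0)>b_j+\sum_{i\ne j}a_i,\qquad
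\hat g(t^1)<a_j+\sum_{i\ne j}b_i. \tag{3}
$$

For $x\in\{t^0,t^1\}$, consider the polytope

$$
P(x)=\Bigl\{y\in\prod_i[a_i(t),b_i(t)]:\ \sum_iy_i=\hat g(x)\Bigr\}.
$$

It is non-empty by (2), and equals $\{0\}$ at a zero. Let $A_j(x)$ and $B_j(x)$ be the minimum and maximum of $y_j$ on $P(x)$. Each of these bounds is attained by a vector that respects all the others, so they satisfy (E2) for $\hat g$. Extend them linearly.

By (2) and (3),

$$
B_j(t^1)\le B_j(t^0)=b_j(t),\qquad A_j(t^0)\ge A_j(t^1)=a_j(t).
$$

Lemma A.4 now verifies the connectivity hypotheses of Lemma A.1. The functions $\hat g$ and $g$ order the vertices in the same way. Hence $\hat g$ is Morse and has the contour tree of $g$, with the positive values lowered by $\eta/3$. Lemma A.1 gives a system of size $r-1$ for these lowered values. By induction, $g$ is a sum of $r-1$ unimodal PL functions.

**Genericity.** If $T$ has $N$ nodes, then $\nu(F)\le2N$: take $a_j=0$, and use $c(p,\cdot)$ twice as an upper envelope for every node $p$.

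For fixed $T$ and $r\le2N$, the vectors of positive node values that admit a system of size $r$ form a finite union of polyhedra. Their boundaries lie in finitely many hyperplanes, and only finitely many trees arise from $K$. Off these hyperplanes, a system for $F$ implies one of the same size for $F^\eta$ when $\eta$ is small. The two bounds then agree. ∎

### A.4. Connected parts

Throughout this subsection, assume that $\{f>0\}$ is connected and that $r\ge2$ positive sources satisfy

$$
\sum_jc(p_j,x)>f(x)\qquad\text{at every positive vertex }x. \tag{4}
$$

Put $b_j=\mu\,c(p_j,\cdot)$, with $\mu<1$ close to one. At positive vertices we then have $0<b_j<f<\sum_i b_i$.

**Lemma A.5.** *If $f$ is Morse on $S^2$ and satisfies (4), then it is a sum of $r$ connected PL functions.*

*Proof.* We may take the sources to be maxima. On $T$, the number $c(p,t)$ is the least value along the path from $p$ to $t$. So $b_j$ is non-increasing away from $p_j$.

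If $r=2$, apply Lemma A.3 with small $\varepsilon$. Use the pair $(b_1,f-b_1)$ on $T^0$ and the pair $(f-b_2,b_2)$ on $T^1$. Both parts are connected by Lemma A.4.

If $r\ge3$, let $a$ vanish at the zero leaves, and choose it at the other nodes so that

$$
\max\Bigl\{0,\ F-\sum_{j<r}b_j\Bigr\}<a<\min\Bigl\{b_r,\ F-\max_{j<r}b_j\Bigr\}.
$$

Apply Lemma A.3 to $a$ and $b_r$, with small $\varepsilon$ and $\lambda$ close to one. This gives a connected part $\lambda u$ and a Morse remainder $g$ with

$$
\max_{j<r}b_j(\bar t)<g(t^0)<\sum_{j<r}b_j(\bar t).
$$

Walking along $T^0$ shows that the path values of $g$ satisfy $c_g(p_j^0,x)\ge\min\{b_j(\bar t),g(x)\}$ for $x\in\{t^0,t^1\}$. At a positive vertex these $r-1\ge2$ terms are positive, and their sum exceeds $g(x)$ whether or not one of them equals $g(x)$. Thus $g$ satisfies (4) with $r-1$ sources, and induction applies. ∎

Call a PL function *strictly connected* if its positive vertex values are distinct and every positive vertex but one has a higher neighbour.

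**Lemma A.6.** *If $m\ge3$ and (4) holds, then $f$ is a sum of $r$ strictly connected functions on a subdivision of $K$.*

*Proof.* If $x$ is a highest vertex of a simplex, then on that simplex

$$
b_j=\min\{\mu f,\ b_j(x)\}. \tag{5}
$$

In particular, $b_j$ is concave there.

Start with the vertex values $u_j=fb_j/\sum_i b_i$. We treat $j=1,\dots,r$ in turn. Before step $j$, we maintain the following conditions at positive vertices:

- the $u_i$ are positive and sum to $f$;
- $u_i<b_i$ for $i\ge j$;
- for $i<j$, every vertex but one has a neighbour with a strictly larger value of $u_i$.

These conditions survive small perturbations that preserve the sum. Since $r\ge2$, we may assume before each step, and after the last, that each $u_i$ has distinct positive values.

At step $j$, pass to a derived subdivision, with a point $\hat\sigma$ inside each simplex $\sigma$. Keep the values at old vertices, interpolate linearly on old edges, and use zero wherever $f$ vanishes. For a simplex $\sigma$ of dimension at least two with a positive highest vertex $x$, choose $\hat\sigma$ so close to $x$ that $f(\hat\sigma)>b_j(x)$. Let $R$ be the graph spanned by these last points, and put $h(\hat\sigma)=b_j(x)=\max_\sigma b_j$.

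The superlevel sets of $h$ in $R$ are connected. Indeed, the simplices of dimension at least two through a given vertex span a connected subgraph, because its link is a sphere or ball of dimension at least two. Adjacent vertices share a triangle, and $b_j$ is connected.

We can therefore list the vertices of $R$ in non-increasing order of $h$, with each after the first adjacent to an earlier one. Subtract $k\delta$ from the $k$th value, and call the result $h'$. For small $\delta>0$, we still have $h'(\hat\sigma)>u_j(y)$ at every vertex $y$ of $\sigma$. Define

$$
u_j(\hat\sigma)=h'(\hat\sigma),\qquad
u_i(\hat\sigma)=\theta\,u_i(x)\quad(i\ne j),\qquad
\theta=\frac{f(\hat\sigma)-h'(\hat\sigma)}{f(x)-u_j(x)}.
$$

These values sum to $f(\hat\sigma)$, and $0<\theta<f(\hat\sigma)/f(x)\le1$. By (5), the inequalities $u_i<b_i$ persist for $i>j$.

For $i<j$, each new positive vertex has a higher old neighbour, and each old ascending edge becomes an ascending path. For $i=j$, every positive vertex outside $R$ has a higher neighbour in $R$, as does every vertex of $R$ but the first. The conditions are thus maintained, and the lemma follows after step $r$. ∎

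### A.5. From connected to unimodal parts

**Lemma A.7.** *If $m\ge3$, every strictly connected function $u$ is a sum of $m+1$ unimodal PL functions.*

*Proof.* Let $u$ be linear on $K$. We construct a subdivision with vertices coloured $0,\dots,m$. In each colour, the positive vertices will span a tree on which $u$ increases strictly towards a root. The function equal to $u$ on one colour and to zero on the others is then unimodal, since its superlevel complexes are subtrees. These functions sum to $u$.

We use stellar subdivisions. When a simplex is starred, the new vertex can be given any value strictly between the extreme values on that simplex. Its neighbours are the vertices of the simplices containing the starred one. No edge disappears unless it is itself starred.

**Initial colouring.** Take a derived subdivision $K'$ in which $u(\hat\sigma)$ exceeds the second-highest vertex value of $\sigma$, whenever $\dim\sigma\ge1$ and $u|_\sigma\ne0$. Give $\hat\sigma$ the colour $\dim\sigma$. Each $m$-simplex of $K'$ has one vertex of each colour.

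**Colour zero.** For each positive vertex $v$ of $K$ other than the highest, choose a higher neighbour $w$ and a flag $vw=\sigma_1\subset\dots\subset\sigma_m$. The face $\hat\sigma_1\cdots\hat\sigma_m$ lies in exactly two $m$-simplices, with opposite vertices $v$ and $w$.

Star this face at a point $z_v$ near $\hat\sigma_1$, so that $u(v)<u(z_v)<u(w)$, and give $z_v$ colour zero. Different vertices $v$ use different $m$-simplices. Colour zero now spans the required tree.

**The link of a vertex.** Fix a positive vertex $v$ of $K$, and let $L$ be its current link. Call a vertex of $L$ *upper* or *lower* according as its value is above or below $u(v)$. The vertex $\hat\sigma$ is lower exactly when $v$ is the highest vertex of $\sigma$. Let $L^+$ be the subcomplex spanned by the upper vertices.

We shall star only simplices $v*\omega$ with $\omega\in L$, so different choices of $v$ do not interfere. This operation stars $L$ at $\omega$, or replaces $\omega$ if it is a vertex. Radial projection from $v$ identifies $L$ with a subdivision of the link in $K'$.

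Call an $(m-1)$-simplex of the link in $K'$ an *upper chamber* if all its vertices are upper. We maintain the following property:

> (I) $L^+$ is a subdivision of the union of the upper chambers.

It holds in $K'$, because any chain of simplices containing $v$ and a higher vertex $w$ extends to a flag beginning with $vw$. It is preserved if each new vertex is upper exactly when the starred simplex of $L$ lies in $L^+$. The vertices of colour zero obeyed this rule, and all later vertices will obey it.

**The remaining colours.** Treat $j=1,\dots,m$ in turn. At the start of step $j$, no two vertices of colour $j$ in $L$ are adjacent. Partition the $(m-1)$-simplices of $L$ into *cells*. Those containing a given $j$-vertex form one cell, and each simplex without a $j$-vertex is a cell by itself. A *wall* is an $(m-2)$-simplex between two different cells. Walls have no $j$-vertex. The graph of cells and walls is connected, because $L$ is a sphere or ball.

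A cell is *terminal* if it has an upper $j$-vertex. It is *upper* if it is terminal or consists of one simplex of $L^+$, and *lower* otherwise. A wall is *upper* if it lies in $L^+$, and *lower* otherwise. Property (I) has two consequences:

- Every upper wall borders an upper cell.
- Every upper cell is joined to a terminal cell through upper cells and upper walls. Indeed, a subdivided upper chamber is connected across its faces and contains an upper $j$-vertex.

Choose a spanning forest of the cell graph, rooted at the terminal cells, in which upper cells reach their roots through upper cells and upper walls. If $v$ is the highest vertex of $K$, there are no upper cells, and we take a spanning tree with any root instead. Along each path towards a root, all lower cells and walls precede all upper ones.

Assign numbers to the non-terminal cells and the forest walls so that they increase strictly towards the roots. Take them above $u(v)$ for upper objects and below $u(v)$ for lower ones. Take them all closer to $u(v)$ than the value of any current vertex of $L$.

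The *centre* of a terminal cell is its $j$-vertex. Give every other cell a new centre of colour $j$, with its assigned value, as follows. If the cell has a lower $j$-vertex $x$, star the edge $vx$. If it is a single simplex $\omega$ without a $j$-vertex, star $v*\omega$.

Each $(m-1)$-simplex of $L$ now has exactly one $j$-vertex, and hence at most one wall. For each forest wall $\omega$, star $v*\omega$ at a vertex of colour $j$ with the assigned value. Its only neighbours of colour $j$ are the centres of the two adjacent cells. All the assigned values are attainable, because each starred simplex contains $v$ and a vertex further from $u(v)$ on the required side.

Every lower $j$-vertex and every new $j$-vertex now has exactly one higher neighbour of its colour. The only exception is the root centre at the highest vertex of $K$. Terminal vertices gain only lower neighbours of their colour.

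The other colours are unaffected, since the only edges starred join colours zero and $j$. This is where we use $m\ge3$: the cone on a wall has dimension $m-1\ge2$.

Finally, each positive $\hat\sigma$ with $\dim\sigma\ge1$ is lower for exactly one $v$. Once every $v$ has been treated, each colour therefore spans the required tree. ∎

### A.6. The merge-tree bounds and their sharpness

**Lemma A.8.** *Suppose that $U=\{f>0\}$ has $k$ cohomology classes of positive degree, possibly with local coefficients, whose product is non-zero. Then $\operatorname{ucat}(f)\ge k+1$.*

*Proof.* This is the cup-length argument [9]. If $u$ is unimodal, every compact subset of $\{u>0\}$ lies in a contractible superlevel set. So the open set $\{u>0\}$ is weakly contractible. If $k$ such sets $U_j$ covered $U$, the $j$th class would lift to $H^*(U,U_j)$. The product would then lift to $H^*(U,U)=0$. ∎

*Proof of Theorem 5.2.* We may treat the components of $\{f>0\}$ separately, so assume that this set is connected. Take $\kappa=\kappa(f)$ sources satisfying (1). All of them are positive.

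Suppose that $f$ is generic. If $\kappa=1$, then $f$ is strictly connected. If $\kappa\ge2$, equality in (1) at a positive vertex would express a vertex value as a sum of between two and $d$ positive vertex values, where $d$ is the number of vertices. Genericity excludes this, so (4) holds.

Lemmas A.5 and A.6, together with Proposition 5.1, now give $\operatorname{ccat}(f)=\kappa$. For $m\ge3$, Lemma A.7 gives $\operatorname{ucat}(f)\le(m+1)\kappa$.

For an arbitrary observation with $m\ge3$, using each source twice gives (4). Lemmas A.6 and A.7 then prove the third statement.

For a Morse observation on $S^2$, move the sources to maxima. Take all lower envelopes to be zero, and use each $\max\{c(p_j,\cdot)-\eta,0\}$ twice as an upper envelope. Only the right-hand inequality of (E2) for $F^\eta$ needs checking. It is an equality if $\kappa=1$. If $\kappa\ge2$, it is strict at positive nodes when $\eta=0$, and so holds for small $\eta$. Theorem 4.1 gives $\operatorname{ucat}(f)\le2\kappa$.

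For sharpness, a planar crater with a single maximum has $\kappa=1$ and is not unimodal. On the $m$-torus, every positive connected observation has $\kappa=1$, whereas Lemma A.8 gives $\operatorname{ucat}\ge m+1$. ∎

### A.7. Undecidability of approximation

*Proof of Theorem 5.3.* No algorithm decides whether a finite simplicial complex $Y$ of dimension at most five is contractible [11, Appendix]. We may assume that $Y$ is connected.

The product $Y^k$ has dimension at most $5k$, and $m\ge10k+1$. We can therefore construct a rational triangulation of $[0,1]^m$ that contains a copy of $Y^k$ as a full subcomplex. Let $f$ equal one on its vertices and zero on the others. The set $\{f>0\}$ and all sets $\{f\ge\tau\}$ with $0<\tau\le1$ deformation retract onto $Y^k$. If $Y$ is contractible, then $\operatorname{ucat}(f)=1$.

Suppose that $Y$ is not contractible. We claim that it has a non-zero cohomology class of positive degree, with coefficients in a local system of vector spaces over some field $\mathbb F$.

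If $Y$ is simply connected, this follows from the Hurewicz, Whitehead and universal coefficient theorems. Otherwise, choose a non-trivial cyclic subgroup $C\le\pi_1(Y)$ and a field with $\operatorname{Hom}(C,\mathbb F)\ne0$. The corresponding cover has non-zero $H^1$ with coefficients in $\mathbb F$. This group equals $H^1$ of $Y$ with coefficients in the functions on the fibre, which proves the claim.

Since $Y$ is finite, the Künneth formula shows that the $k$ pullbacks of this class to $Y^k$ have non-zero product. Lemma A.8 gives $\operatorname{ucat}(f)\ge k+1$.

An algorithm as in the statement would thus return at most $k$ exactly when $Y$ is contractible, which is impossible. ∎
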